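# How Well Can Selfishness Be Steered? Exact Approximation Thresholds for Price Interventions in Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how closely a mediator can approach the globally optimal price intervention in the team model of Xu, Parisini, and Malikopoulos. The mediator may adjust every linear cost coefficient of a strongly monotone game. It minimizes the squared distance of the Nash equilibrium (NE) from a known team optimum, plus a quadratic penalty on the adjustment. For linear-quadratic games with polyhedral strategy sets, and unless P = NP, the infimum of the approximation ratios achievable in polynomial time is exactly $2$. For the potential games among them, it is exactly $1/\arctan(3/4)\approx1.554$. We also obtain both thresholds in closed form for each fixed monotonicity modulus. A mediator who knows this modulus can achieve any ratio above the threshold without a model of the game, using a dimension-independent number of exact equilibrium observations. Any ratio below the threshold requires exponentially many observations in the worst case, even if only one linear constraint is unknown.

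## I. Introduction

In a team decision problem, several members choose actions that jointly determine one cost [2]. Members who follow private objectives instead reach an NE, which may be far from the team optimum. A mediator can reduce this deviation through tolls or subsidies. Since intervention is costly, the mediator has to weigh the remaining deviation against the size of the adjustment.

Xu, Parisini, and Malikopoulos [1] express this trade-off as the minimization of

$$\Psi(\theta)=\tfrac12\|u^\Diamond(\theta)-u^*\|^2+\tfrac\rho2\|\theta\|^2, \tag{1}$$

where $u^*$ is the team optimum and $u^\Diamond(\theta)$ is the NE under the adjustment $\theta$. They learn the game from observed equilibria and run an Adam-type hypergradient method whose limit points are critical for the learned objective. They obtain global optimality in one setting: linear-quadratic (LQ) costs, adjustments of the linear coefficients only, and no inequality constraints. Their motivating traffic and wireless models do have inequality constraints, and with these a critical point can be arbitrarily worse than the optimum (Example 2). This raises the question of which global guarantee survives.

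Related work leaves this question open. Hypergradient methods for constrained games give critical points [3]. Globally optimal interventions are known for network games whose equilibrium is affine in the intervention [4], [5], and hypergradients can be avoided for certain objectives that depend on the actions alone [6]. Bilevel programs are hard in general [7], [8], but those results do not identify the approximability of the particular objective (1). Tight ratios are known for other design problems, such as edge removal [9] and taxation [10] in congestion games. We are not aware of earlier matching bounds for (1).

Our results concern *price interventions*, in which all linear coefficients, and only those, are adjustable. For a $\kappa$-strongly monotone game, put

$$L=\sqrt{1+\rho\kappa^2}-\kappa\sqrt\rho,\qquad R_{\rm gen}=1+L^2,\qquad R_{\rm pot}=\frac{L}{2\arctan\frac{L}{2+L^2}}. \tag{2}$$

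The contributions are the following.

1. We give algorithms with ratio $R_{\rm gen}+\varepsilon$ for all such games and $R_{\rm pot}+\varepsilon$ for potential games. They need only $u^*$, $\kappa$, $\rho$, and a number of exact equilibrium observations that depends on $\rho\kappa^2$ and $\varepsilon$ alone.
2. We prove that the ratios $R_{\rm gen}-\varepsilon$ and $R_{\rm pot}-\varepsilon$ are NP-hard to achieve in the respective classes. This holds for completely known LQ games with polyhedral strategy sets and at most two members.
3. We prove, with no complexity assumption, that these smaller ratios require exponentially many observations when one linear constraint is unknown.

We do not treat noisy observations, partially adjustable prices, or adjustments of the nonlinear cost parameters.

Section II collects background, and Section III states the problem. Sections IV and V prove the upper and lower bounds. Section VI discusses the results and the origin of the techniques, and Section VII concludes.

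## II. Preliminaries

**Notation:** The norm $\|\cdot\|$ is Euclidean, and $f^*$ is the convex conjugate of a function $f$. When two points are compared, $\Delta$ denotes the difference between the corresponding values of a quantity.

**Convex Analysis:** A map $F$ is $\kappa$-strongly monotone if $\Delta F^\top\Delta u\ge\kappa\|\Delta u\|^2$. If $F$ is continuous, $\kappa>0$, and $\Xi$ is nonempty, closed and convex, then exactly one $u\in\Xi$ solves the variational inequality (VI)

$$F(u)^\top(u'-u)\ge0\quad\text{for all }u'\in\Xi$$

[11, Theorem 2.3.3]. If a function $h$ has an $L$-Lipschitz gradient, then

$$|h(p)-h(x)-\nabla h(x)^\top(p-x)|\le\tfrac L2\|p-x\|^2. \tag{3}$$

The functions $h_\pm=\frac L2\|\cdot\|^2\pm h$ are then convex with $2L$-Lipschitz gradients. Consequently, $h_\pm^*-\frac1{4L}\|\cdot\|^2$ are convex [12, Theorem 18.15].

**Computational Complexity:** A strongly monotone affine VI with rational data on a polyhedron can be solved exactly in polynomial time. Indeed, minimizing the complementarity gap subject to the other KKT conditions is a convex quadratic program [13].

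A Label Cover instance consists of a biregular bipartite graph $(\mathcal U,\mathcal V,\mathcal E)$, an alphabet $\Sigma$, and a map $\pi_{ij}:\Sigma\to\Sigma$ for each edge. Its value is the largest fraction of edges with $\pi_{ij}(l_i)=l_j$ under a labeling $l$ of the vertices. For every $\delta>0$, there is an alphabet for which it is NP-hard to distinguish value $1$ from value at most $\delta$ [14]–[16].

## III. Price Interventions in Teams with Selfish Members

### A. Problem formulation

Member $i\in\{1,\dots,N\}$ chooses $u_i\in\Xi_i\subseteq\mathbb R^n$ to minimize $\mathcal C_i(u)+\theta_i^\top u_i$, where the mediator sets $\theta_i\in\mathbb R^n$. In the notation of [1], $\theta_i=\Delta\gamma_i$. Let $\Xi=\prod_i\Xi_i$ and $F=\operatorname{col}\{\nabla_{u_i}\mathcal C_i\}_{i=1}^N$. As in [1], the mediator knows the team optimum $u^*$.

**Assumption 1.** Each $\Xi_i$ is nonempty, closed and convex. Each $\mathcal C_i$ is continuously differentiable and convex in $u_i$. The map $F$ is $\kappa$-strongly monotone on $\Xi$, with $\kappa>0$.

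The game is a *potential game* if $F=\nabla P$ for some continuously differentiable function $P$. This function need not be the team cost.

The NE $u^\Diamond(\theta)$ is the solution of the VI for $F+\theta$. Write $e(\theta)=u^\Diamond(\theta)-u^*$. Adding the VIs for two interventions gives

$$\Delta\theta^\top\Delta e\le-\kappa\|\Delta e\|^2. \tag{4}$$

In particular, $e$ is $1/\kappa$-Lipschitz, so $\Psi$ attains its minimum $\Psi^*$. We call $\theta$ *$R$-optimal* if $\Psi(\theta)\le R\Psi^*$. An *observation* consists of choosing $\theta$ and receiving $u^\Diamond(\theta)$.

Multiplying the individual costs and $\theta$ by $\sqrt\rho$ replaces $(\rho,\kappa)$ by $(1,\kappa\sqrt\rho)$. **We therefore take $\rho=1$ from now on.** With $m=\sqrt{1+\kappa^2}$ and $\tau=\arctan\frac{L}{2+L^2}$, we have $L=m-\kappa\in(0,1)$ and

$$2\kappa L=1-L^2,\quad 2mL=1+L^2,\quad \kappa+m=\frac1L,\quad \cot\tau=L+\frac2L,\quad R_{\rm pot}=\frac L{2\tau}. \tag{5}$$

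### B. Examples

**Example 1.** An *LQ instance* has polytopes $\Xi_i$, given by rational linear constraints, and costs with rational coefficients of the form

$$\mathcal C_i(u)=u_i^\top Q_iu_i+u_i^\top B_i\sum_j\sigma_ju_j+\gamma_i^\top u_i. \tag{6}$$

Here $Q_i$ is positive diagonal, $B_i$ is nonnegative diagonal, and $\sigma_j>0$. This is the cost structure of [1, Example 1], except that zero interaction coefficients are allowed. The team cost is a strongly convex sum of such terms with common coefficients. In our lower bounds it is $\sum_i\|u_i\|^2$ and $0\in\Xi$, so $u^*=0$.

**Example 2.** Let $N=n=1$, $\Xi=[0,1]$, and $\mathcal C_1(u)=\frac\kappa2u^2+\kappa u$. Let the team cost be $\frac\kappa2u^2-\kappa u$, so that $u^*=1$. Then $u^\Diamond(\theta)=0$ for $\theta\ge-\kappa$, and $\theta=0$ is a strict local minimizer with $\Psi(0)=\frac12$. The update of [1], started there with zero momentum, never moves. However, $\Psi(-2\kappa)=2\kappa^2$. The ratio is at least $1/(4\kappa^2)$, which is unbounded as $\kappa\to0$.

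## IV. Interventions with Global Guarantees

In this section, we reparametrize the interventions and derive the two upper bounds.

### A. General games

The first lemma is a scaled form of Minty's parametrization [17].

**Lemma 1.** Under Assumption 1, for each $x\in\mathbb R^{nN}$ the equation $\theta=Le(\theta)-x$ has a unique solution $\theta(x)$, and every intervention arises in this way. Define

$$Y(x)=e(\theta(x))+L\theta(x),\qquad E(x)=\|x\|^2+\|Y(x)\|^2.$$

Then $E(x)=2(1+L^2)\Psi(\theta(x))$, and $Y$ is $L$-Lipschitz. In a potential game, $Y=\nabla h$ for some function $h$.

**Proof.** The equation holds exactly when $u=u^*+(\theta+x)/L$ solves the VI for the strongly monotone map $F(u)+L(u-u^*)-x$. This gives existence and uniqueness. Any $\theta$ arises from $x=Le(\theta)-\theta$.

The formula for $E$ follows by expanding $\|Le-\theta\|^2+\|e+L\theta\|^2$. Moreover, (4) and (5) give

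$$L^2\|\Delta x\|^2-\|\Delta Y\|^2=-2L(1+L^2)\big(\kappa\|\Delta e\|^2+\Delta\theta^\top\Delta e\big)\ge0.$$

If $F=\nabla P$, consider

$$H(x)=\max_{u\in\Xi}\{x^\top(u-u^*)-P(u)-\tfrac L2\|u-u^*\|^2\}.$$

This is the conjugate of a strongly convex function, and $\nabla H(x)=e(\theta(x))$. Since $Y(x)=(1+L^2)e(\theta(x))-Lx$, we may take $h=(1+L^2)H-\frac L2\|\cdot\|^2$. $\square$

Let $E^*=\min E=2(1+L^2)\Psi^*$. The mediator can approximate $\theta(x)$ from observations by iterating

$$\theta[j+1]=L^2\theta[j]+(1-L^2)\big(Le(\theta[j])-x\big),\qquad\theta[0]=0. \tag{7}$$

**Lemma 2.** Under Assumption 1, let $\eta_J=(m/\kappa)L^{2J}$ and $\hat Y(x)=e(\theta[J])+L\theta[J]$. Then

$$\Psi(\theta[J])\le(1+\eta_J)^2\Psi(\theta(x)),\qquad\|\hat Y(x)-Y(x)\|\le\eta_J\sqrt{E(x)}.$$

**Proof.** One step of (7) maps a difference $\Delta\theta$ to $L^2(\Delta\theta+2\kappa\Delta e)$. By (4), this has norm at most $L^2\|\Delta\theta\|$. The fixed point is $\theta(x)$, and $e$ is $1/\kappa$-Lipschitz. Hence the pairs $(e(\theta),\theta)$ at $\theta[J]$ and at $\theta(x)$ are at distance at most

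$$\eta_J\|\theta(x)\|\le\eta_J\sqrt{2\Psi(\theta(x))}.$$

The first claim follows from the triangle inequality and the second from Cauchy–Schwarz. $\square$

**Theorem 1.** Under Assumption 1, $\theta(0)$ is $R_{\rm gen}$-optimal. With $x=0$, iteration (7) gives a $(1+\eta_J)^2R_{\rm gen}$-optimal intervention after $J$ observations.

**Proof.** Let $x^*$ minimize $E$. Then

$$\sqrt{E(0)}=\|Y(0)\|\le\|Y(x^*)\|+L\|x^*\|\le\sqrt{(1+L^2)E^*}.$$

Now apply Lemmas 1 and 2. $\square$

The intervention $\theta(0)$ is the proportional rule $\theta=L(u^\Diamond-u^*)$. Section V shows that its guarantee is the best possible for general games.

### B. Potential games

Suppose now that $Y=\nabla h$. We drop the requirement $y=Y(x)$ and penalize its violation:

$$V(x,y)=\|x\|^2+\|y\|^2+\sup_{p,q}\Big\{\tfrac2L\big[h(p)-h(q)-y^\top(p-q)\big]-\|p-x\|^2-\|q-x\|^2\Big\}. \tag{8}$$

This function is convex and can be minimized using values of $Y$ alone. For $z=(S,D)$, put $p=(S+D)/2$, $q=(S-D)/2$, and

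$$T(z)=\Big(\frac{Y(q)-Y(p)}L,\ \tan\tau\,\big(Y(p)+Y(q)\big)\Big).$$

Consider the iteration

$$z[k+1]=\tfrac12\big(z[k]+T(z[k])\big),\qquad z[0]=0. \tag{9}$$

The next lemma is proved in Appendix A.

**Lemma 3.** The function $V$ is convex, $V(x,y)\ge\|x\|^2+\|y\|^2$, and $\min V\le E^*$. If $x$ is the first block of $z[K+1]$, then there is a $y$ with

$$\sqrt{V(x,y)}\le\Big(1+\frac{2\cot\tau}{\sqrt{K+1}}\Big)\sqrt{E^*}.$$

A pair $(x,y)$ need not correspond to any intervention. We recover one by following the gradient flow of $h$ for time $\tau$ in both directions.

**Lemma 4.** For any $x$ and $y$, the solution of $\dot\xi=Y(\xi)$, $\xi(0)=x$, satisfies

$$\frac1{2\tau}\int_{-\tau}^{\tau}E(\xi(t))\,dt\le R_{\rm pot}\,V(x,y).$$

**Proof.** In (8), take $p=\xi(\tau)$ and $q=\xi(-\tau)$. We have

$$h(p)-h(q)=\int_{-\tau}^\tau\|\dot\xi\|^2,\qquad E(\xi)=\|\xi\|^2+\|\dot\xi\|^2,\qquad L\|y\|^2-2y^\top(p-q)\ge-\frac{\|p-q\|^2}L.$$

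Therefore

$$LV(x,y)-\int_{-\tau}^\tau E(\xi)\ge\int_{-\tau}^\tau\big(\|\dot\xi\|^2-\|\xi\|^2\big)+L\|x\|^2-\frac{\|p-q\|^2}L-L\|p-x\|^2-L\|q-x\|^2. \tag{10}$$

It suffices to show that the right side is nonnegative.

Put $c=\cot\tau$ and $c'=1/\sin\tau=\sqrt{1+c^2}$. On $[0,\tau]$, write $\xi=\xi_0+\xi_1$ with

$$\xi_0(t)=\frac{x\sin(\tau-t)+p\sin t}{\sin\tau}.$$

Since $\ddot\xi_0=-\xi_0$ and $\xi_1$ vanishes at both ends, the cross term in $\int_0^\tau(\|\dot\xi\|^2-\|\xi\|^2)$ is zero. The contribution of $\xi_1$ is nonnegative by Wirtinger's inequality, as $\tau<\pi$. Thus

$$\int_0^\tau\big(\|\dot\xi\|^2-\|\xi\|^2\big)\ge\big[\xi_0^\top\dot\xi_0\big]_0^\tau=c\big(\|x\|^2+\|p\|^2\big)-2c'x^\top p.$$

The same bound holds on $[-\tau,0]$ with $q$ in place of $p$. Substituting both bounds and using $c-L=2/L$, we find that the right side of (10) is at least

$$\Big(L+\frac4L\Big)\|x\|^2-2(c'-L)\,x^\top(p+q)+\frac1L\|p+q\|^2.$$

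This quadratic form is nonnegative, because $c'\ge c$ gives

$$(c'-L)^2=1+c^2-2Lc'+L^2\le1+(c-L)^2=\frac1L\Big(L+\frac4L\Big).\qquad\square$$

Lemmas 3 and 4 lead to the following scheme.

**Algorithm 1** (with parameter $K\ge1$).

1. Run (9), and let $\xi[0]$ be the first block of $z[K+1]$.
2. For $j=0,\dots,K-1$, set $\xi[\pm(j+1)]=\xi[\pm j]\pm Y(\xi[\pm j])/K$.
3. Among the interventions $\theta(\xi[j])$, $|j|\le K$, return one with the least value of $\Psi$.

The *observed version* replaces each $\theta(x)$ and $Y(x)$ by $\theta[J]$ and $\hat Y(x)$ from Lemma 2. It makes $O(KJ)$ observations.

**Theorem 2.** For every $\kappa,\varepsilon>0$, there are $K$ and $J$, depending only on $\kappa$ and $\varepsilon$, such that both versions of Algorithm 1 return an $(R_{\rm pot}+\varepsilon)$-optimal intervention in every potential game satisfying Assumption 1.

**Proof.** Let $C$ denote constants depending only on $L$, and let $x=\xi[0]$. Lemma 3 and Theorem 1 give $\|x\|\le C\sqrt{E^*}$ and $\|Y(0)\|\le\sqrt{2E^*}$. Hence $\|Y(x)\|\le C\sqrt{E^*}$.

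Step 2 is Euler's method for an $L$-Lipschitz vector field. By its standard error bound, every $\xi(t)$ with $|t|\le1$ lies within $C\|Y(x)\|/K$ of some $\xi[j]$. Since $\tau<1$ and $\sqrt E$ is $\sqrt2$-Lipschitz, Lemmas 3 and 4 yield

$$\min_j\sqrt{E(\xi[j])}\le\big(\sqrt{R_{\rm pot}}+C/\sqrt K\big)\sqrt{E^*}.$$

Fix $K$ so that the exact version has ratio at most $R_{\rm pot}+\varepsilon/2$.

For the observed version, Lemma 2 gives, at every point $x'$,

$$\|\hat Y(x')-Y(x')\|\le\sqrt2\,\eta_J\big(\|x'\|+\sqrt{E^*}\big).$$

Each of the $O(K)$ evaluation points is a linear combination of earlier returned values, with coefficients depending only on $K$ and $L$. Suppose $\eta_J\le1$. By induction over the evaluations, each point of the observed run has norm at most $C_K\sqrt{E^*}$ and lies within $C_K\eta_J\sqrt{E^*}$ of its exact counterpart, where $C_K$ depends only on $K$ and $L$. The Lipschitz bound on $\sqrt E$ and the first inequality of Lemma 2 then give the result for sufficiently large $J$. $\square$

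## V. Limits of Intervention

In this section, we show that neither ratio can be improved. We first construct polytopes in which a direction is hard to detect. We then build games in which cheaper interventions exist only along that direction.

Increasing $\kappa$ shrinks the class of games, and the ratios in (2) are continuous. We may therefore assume that $L$ is rational, so that $\kappa$ and $m$ are rational too. Throughout, $\delta\in(0,\frac12)$ is rational. The symbols $O(\cdot)$ and $o(1)$ refer to $\delta\to0$ with $\kappa$ fixed, uniformly over the polytopes below and their dimensions.

### A. Hidden directions

**Definition 1.** A *gadget* is a rational polytope $Z$ of points $(t,w,\zeta)$ that contains $0$ and on which $0\le t\le1$, $\|w\|\le1$, and $\|\zeta\|\le1$.

- It is *loose* if, for each $(t,w,\zeta)\in Z$, there is a $\zeta'$ with $(0,w,\zeta')\in Z$.
- It is *tight* if it contains a point $(1,v,\bar\zeta)$ with $\|v\|=1$ such that $v^\top w\le\delta+(1-\delta)t$ on $Z$.

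The last inequality is equivalent to

$$t-1\ge\frac{v^\top(w-v)}{1-\delta}. \tag{11}$$

**Lemma 5.** For each fixed $\delta$, it is NP-hard to distinguish tight gadgets from loose gadgets.

**Proof.** Take a Label Cover instance. By passing to $|\mathcal V|$ disjoint copies, we may assume that $|\mathcal V|$ is a perfect square. Let $Z$ consist of the points $(t,\omega/\sqrt{|\mathcal V|},\zeta)$ such that

$$0\le t\le1,\qquad \omega_{j,l}\ge0,\qquad\sum_{l\in\Sigma}\omega_{j,l}\le1\quad(j\in\mathcal V),$$

$$\zeta_i\ge\frac1{|\mathcal E|}\sum_{j:(i,j)\in\mathcal E}\omega_{j,\pi_{ij}(l)}\quad(i\in\mathcal U,\ l\in\Sigma),\qquad\sum_i\zeta_i\le\delta+(1-\delta)t.$$

This is a gadget of polynomial size.

Suppose the value is at most $\delta$. Given $\omega$, let $\zeta_i'$ be the largest of the lower bounds on $\zeta_i$, and give $i$ a label attaining it. Label each $j$ at random, choosing $l$ with probability at least $\omega_{j,l}$. The expected fraction of satisfied edges is at least $\sum_i\zeta_i'$. Hence $\sum_i\zeta'_i\le\delta$, and $Z$ is loose.

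Suppose a labeling $l$ satisfies every edge. Let $v$ have entries $1/\sqrt{|\mathcal V|}$ at the positions $(j,l_j)$ and zeros elsewhere, and let $\bar\zeta_i=\deg(i)/|\mathcal E|$. Then $(1,v,\bar\zeta)\in Z$. By regularity, every point of $Z$ satisfies

$$v^\top w=\frac1{|\mathcal E|}\sum_{(i,j)\in\mathcal E}\omega_{j,\pi_{ij}(l_i)}\le\sum_i\zeta_i\le\delta+(1-\delta)t.$$

Hence $Z$ is tight. $\square$

### B. General games

Given a gadget $Z$, put $a=L^2/(1+L^2)$. Member 1 chooses $u_1=(s,0,0)$ with $s\in[0,2]$. Member 2 chooses $u_2=(\delta t,aw,\delta\zeta)$ with $(t,w,\zeta)\in Z$. Their costs are

$$\mathcal C_1=\tfrac\kappa2\|u_1\|^2+\tfrac m2s^2+2m(at-1)s,\qquad\mathcal C_2=\tfrac\kappa2\|u_2\|^2+\tfrac m2a^2t^2. \tag{12}$$

These have the form (6), with $(\sigma_1,\sigma_2)=(1,4a/\delta)$, $B_1=\operatorname{diag}(m/2,0,\dots,0)$, and $B_2=0$. Assumption 1 holds because

$$\Delta F^\top\Delta u=\kappa\|\Delta u\|^2+m(\Delta s+a\Delta t)^2.$$

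**Lemma 6.** In game (12), $2\Psi^*\ge1+L^2-o(1)$ if $Z$ is loose, and $2\Psi^*\le1+o(1)$ if $Z$ is tight.

**Proof.** *Loose case.* We may assume $\|\theta\|\le2$ and $s<2$ at the NE, since otherwise $2\Psi(\theta)\ge4$. Member 2 can deviate to $(0,aw,\delta\zeta')$. This saves $\frac m2a^2t^2$ and changes its other costs, including the price, by $O(\delta)$. Therefore $t^2=O(\delta)$.

Let $\vartheta$ be the price on $s$. Since $s<2$, optimality for member 1 gives $s/L+\vartheta\ge2m(1-at)$. By Cauchy–Schwarz and (5),

$$2\Psi(\theta)\ge s^2+\vartheta^2\ge\frac{4m^2(1-at)^2}{1+L^{-2}}=(1+L^2)(1-at)^2.$$

*Tight case.* Take

$$\bar u_1=(1-a,0,0),\qquad\bar u_2=(\delta,av,\delta\bar\zeta),$$

$$\theta_1=L\bar u_1,\qquad\theta_2=-\kappa\bar u_2-\Big(0,\frac{ma}{1-\delta}v,0\Big).$$

Then $F_1(\bar u)+\theta_1=0$ by (5). For every feasible $u_2$, (11) gives

$$(F_2(\bar u)+\theta_2)^\top(u_2-\bar u_2)=ma^2\Big(t-1-\frac{v^\top(w-v)}{1-\delta}\Big)\ge0.$$

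Thus $\bar u=u^\Diamond(\theta)$, and

$$2\Psi(\theta)=(1+L^2)(1-a)^2+(1+L^{-2})a^2+o(1)=1+o(1).\qquad\square$$

### C. Potential games

In (12), member 2 affects member 1 without being affected in return. A potential game does not allow this. We instead use a scalar cost whose action–price pairs follow an arc of the unit circle. Define $\chi$ on $[0,1]$ by $\chi(0)=0$ and

$$\chi'(s)=\begin{cases}-m,&0\le s\le\kappa/m,\\-\sqrt{1-s^2}-\kappa s,&\kappa/m\le s\le1.\end{cases}$$

The derivative is continuous and nondecreasing. Hence $\chi$ is convex, and $-m\le\chi\le0$. Appendix B proves the two properties we need.

**Lemma 7.**

(i) If $s$ minimizes $\frac\kappa2s^2+\chi(s)+\vartheta s$ on $[0,1]$, then $s^2+\vartheta^2\ge1$.

(ii) There are $\bar s\in(0,1)$ and an affine function $\ell\le\chi$, with slope $\ell'$, such that $\Gamma:=\chi(\bar s)-\ell(\bar s)>0$ and

$$\bar s^2+(\kappa\bar s+\ell')^2+\frac{2\Gamma}L=\frac1{R_{\rm pot}}.$$

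Choose the following rational data, which depend only on $\kappa$ and $\delta$:

- a maximum $\chi_\delta$ of finitely many affine functions, with $\chi-\delta\le\chi_\delta\le\chi$ on $[0,1]$;
- an affine function $\ell_\delta$, with $\ell-\delta\le\ell_\delta\le\ell$ on $[0,1]$;
- numbers $\Gamma_\delta\in[\Gamma+\delta,\Gamma+2\delta]$ and $a\in[\sqrt{\Gamma/m},\sqrt{\Gamma/m}+\delta]$.

Given a gadget $Z$, a single member chooses $u=(s,aw,\delta t,\delta\zeta,\delta r)$. Its cost and constraints are

$$\mathcal C_1=\tfrac\kappa2\|u\|^2+r,\qquad s\in[0,1],\quad(t,w,\zeta)\in Z,\quad\max\{\chi_\delta(s),\ell_\delta(s)+\Gamma_\delta t\}\le r\le1. \tag{13}$$

This is an LQ potential game with $F(u)=\kappa u+\gamma_1$ and $0\in\Xi$. Further members with strategy set $\{0\}$ can be added without effect.

**Lemma 8.** In game (13), $2\Psi^*\ge1-o(1)$ if $Z$ is loose, and $2\Psi^*\le1/R_{\rm pot}+o(1)$ if $Z$ is tight.

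**Proof.** *Loose case.* We may assume $\|\theta\|\le2$. Let $u$ be the NE, and let $\vartheta$ be the price on $s$. For every $s'\in[0,1]$, the point

$$u'=(s',aw,0,\delta\zeta',\delta\chi(s'))$$

is feasible. The last three blocks of $u$ and of $u'$ have norm $O(\delta)$, and $r\ge\chi(s)-\delta$. Comparing the priced costs of $u$ and $u'$ gives

$$\tfrac\kappa2s^2+\chi(s)+\vartheta s\le\tfrac\kappa2s'^2+\chi(s')+\vartheta s'+O(\delta).$$

Along any sequence of instances with $\delta\to0$, the pairs $(s,\vartheta)$ stay in a compact set, and every limit point satisfies the hypothesis of Lemma 7(i). Hence $2\Psi(\theta)\ge s^2+\vartheta^2\ge1-o(1)$.

*Tight case.* Put $\bar r=\ell_\delta(\bar s)+\Gamma_\delta$, which lies in $[\chi(\bar s),\chi(\bar s)+2\delta]$. Then $\bar u=(\bar s,av,\delta,\delta\bar\zeta,\delta\bar r)$ is feasible. By (11), every feasible $u$ satisfies

$$r-\bar r\ge\ell_\delta'(s-\bar s)+\Gamma_\delta(t-1)\ge g^\top(u-\bar u),\qquad g=\Big(\ell'_\delta,\frac{\Gamma_\delta}{(1-\delta)a}v,0,0,0\Big).$$

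This is the VI for $\bar u$ under $\theta=-\kappa\bar u-g$. Consequently,

$$2\Psi(\theta)=\bar s^2+(\kappa\bar s+\ell')^2+a^2+(\kappa a+\Gamma/a)^2+o(1).$$

Since $a^2=\Gamma/m+o(1)$, the terms involving $a$ sum to $2(m+\kappa)\Gamma+o(1)=2\Gamma/L+o(1)$. Lemma 7(ii) completes the proof. $\square$

### D. Exact thresholds

In the next two theorems, $R=R_{\rm gen}$ for the class of LQ instances satisfying Assumption 1, and $R=R_{\rm pot}$ for its subclass of potential games.

**Theorem 3.** Fix $\kappa>0$ and $\varepsilon\in(0,R-1)$. In either class, computing an $(R-\varepsilon)$-optimal intervention is NP-hard, even for $N\le2$ and $u^*=0$.

**Proof.** By Lemma 6 or Lemma 8, we can fix $\delta$ and a rational number $b$ such that

$$\Psi^*>b\ \text{ if }Z\text{ is loose},\qquad(R-\varepsilon)\Psi^*<b\ \text{ if }Z\text{ is tight}. \tag{14}$$

The game is built from $Z$ in polynomial time, and $\Psi$ can be evaluated in polynomial time. Comparing the value of an $(R-\varepsilon)$-optimal intervention with $b$ therefore solves the problem in Lemma 5. $\square$

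**Theorem 4.** Fix $\kappa>0$ and $\varepsilon\in(0,R-1)$. In either class, there are a constant $c>0$ and, for infinitely many $n$, a family of instances with $N\le2$ and $u^*=0$ such that:

(i) the instances have the same costs and differ in only one linear constraint;

(ii) every adaptive randomized mediator making $M$ observations returns an $(R-\varepsilon)$-optimal intervention with probability at most $(M+1)\exp(-cn)$ on some instance of the family.

**Proof.** Fix $\delta$ as in (14), and let $d$ be a perfect square. Omitting $\zeta$, define

$$Z_0=[0,1]\times[-d^{-1/2},d^{-1/2}]^d,\qquad Z_v=Z_0\cap\{v^\top w\le\delta+(1-\delta)t\}$$

for $v\in\{\pm d^{-1/2}\}^d$. The gadget $Z_0$ is loose, and each $Z_v$ is tight. The family consists of the games built from the $Z_v$.

Fix the mediator's random choices and run it on the game built from $Z_0$, counting its output as one more observation. This produces $M+1$ equilibria, whose vectors $w$ have norm at most $1$ and do not depend on $v$. Choose $v$ uniformly. By Hoeffding's inequality, all these vectors satisfy $v^\top w\le\delta$, except with probability at most $(M+1)\exp(-\delta^2d/2)$.

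In that case, each of the equilibria is feasible for $Z_v$, so it also solves the VI on the smaller set. The run on $Z_v$ is then identical, and its output has the same value $\Psi>b$. By (14), this output is not $(R-\varepsilon)$-optimal. Averaging over the random choices proves the claim with $c=\delta^2/8$, since $n\le d+3\le4d$. $\square$

**Corollary 1.** Suppose P $\ne$ NP. For LQ instances with a fixed modulus $\kappa$, the infimum of the polynomial-time approximation ratios is $R_{\rm gen}$, and it is $R_{\rm pot}$ for potential games. Over all strongly monotone LQ instances, the respective infima are

$$2\qquad\text{and}\qquad\frac1{\arctan(3/4)}.$$

**Proof.** For fixed $\kappa$, decrease it slightly so that $L$ is rational. Theorems 1 and 2 then use a constant number of NE computations and rational vector operations. Theorem 3 gives the matching lower bounds.

If no modulus is fixed, note that (4) also holds with $\kappa$ replaced by $0$. Hence Lemmas 1, 3 and 4, and the exact versions of Theorems 1 and 2, hold with $L=1$. Each $\theta(x)$ is computed exactly from the affine VI in the proof of Lemma 1. This gives the ratios $2$ and $1/(2\arctan\frac13)+\varepsilon$, and $2\arctan\frac13=\arctan\frac34$. Letting $\kappa\to0$ in Theorem 3 gives the lower bounds. $\square$

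## VI. Discussion

Table I evaluates the thresholds in (2).

**Table I. Exact thresholds, rounded to three decimals**

| $\kappa\sqrt\rho$ | $\to0$ | $5/12$ | $3/4$ | $4/3$ | $12/5$ |
|---|---|---|---|---|---|
| $R_{\rm gen}$ | 2 | 1.444 | 1.250 | 1.111 | 1.040 |
| $R_{\rm pot}$ | 1.554 | 1.252 | 1.143 | 1.064 | 1.023 |

For price interventions, these results delimit both stages of the scheme in [1]. Theorem 3 assumes complete knowledge of the game. Thus, unless P = NP, even perfect inverse learning followed by any polynomial-time optimizer cannot improve on the worst-case thresholds reached from observations alone. The hard instances also have affine pseudo-gradients, and in (13) the Jacobian is $\kappa I$. The difficulty therefore comes from the inequality constraints. Hypergradient methods remain useful for refinement: starting one at our intervention and retaining the best observed iterate preserves the guarantee.

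Several ingredients come from earlier work.

- Theorem 1 is a short consequence of Minty's parametrization [17], and (9) is the Krasnosel'skii–Mann iteration [12].
- Penalizing a duality gap is a familiar way to relax bilevel problems [18]. Passing from a small Fenchel–Young gap to a nearby subgradient goes back to Brøndsted and Rockafellar [19]; see also Carlier [20].
- Lemma 5 adapts the encoding of two-prover games as quadratic programs [21], which is closely related to the hardness of norm maximization over polytopes [22].
- Hiding a random direction is a standard device in oracle lower bounds. Converting the gap of a relaxation into hardness has precedents in [23], [24].

The contributions here are the relaxation (8) with its sharp rounding inequality, and the games (12) and (13) that match the two upper bounds.

## VII. Conclusions

We determined the exact approximability of price interventions for objective (1) in strongly monotone LQ games with polyhedral constraints. A proportional rule attains the threshold for general games. Potential games have a smaller threshold, which is approached by rounding a convex relaxation along a gradient flow. The same constants separate dimension-independent from exponential numbers of equilibrium observations. The thresholds for partially adjustable prices, for adjustable nonlinear parameters, and for special strategy sets such as flow polytopes are left open.

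## Appendix A: Proof of Lemma 3

Taking $p=q=x$ in (8) gives $V(x,y)\ge\|x\|^2+\|y\|^2$. If $y=Y(x)$, then (3) shows that the supremum is zero, so $V(x,Y(x))=E(x)$.

Maximizing over $p$ and $q$ separately gives

$$V(x,y)=\|y\|^2-\|x\|^2+\tfrac2L\big[h_-^*(Lx-y)+h_+^*(Lx+y)\big]. \tag{15}$$

In terms of the closed convex functions $k_\pm=h_\pm^*-\frac1{4L}\|\cdot\|^2$, this reads

$$V(x,y)=(1+L^{-2})\|y\|^2+\tfrac2L\big[k_-(Lx-y)+k_+(Lx+y)\big].$$

Thus $V$ is closed, convex and coercive. It has a minimizer $(\bar x,\bar y)$, and

$$\|(\bar x,\bar y)\|^2\le\min V\le E^*.$$

The map $(x,y)\mapsto(Lx-y,Lx+y)$ is invertible, so (15) can be subdifferentiated term by term. The subgradients of $V$ at $(x,y)$ are exactly the vectors

$$G=2\Big(p+q-x,\ y-\frac{p-q}L\Big)$$

for which $Lp-Y(p)=Lx-y$ and $Lq+Y(q)=Lx+y$. For any $z=(S,D)=(p+q,p-q)$, these two equations have the unique solution

$$x=\frac S2+\frac{Y(q)-Y(p)}{2L},\qquad y=\frac{Y(p)+Y(q)-LD}2. \tag{16}$$

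If $z-T(z)=(r_1,r_2)$, substitution gives $G=(r_1,-r_2\cot\tau)$. Since $\cot\tau\ge1$, we obtain

$$\|G\|\le\cot\tau\,\|z-T(z)\|.$$

Moreover, $0\in\partial V(\bar x,\bar y)$ shows that $\bar z=(\bar x,L\bar y)$ is a fixed point of $T$, with $\|\bar z\|^2\le E^*$.

The map $T$ is nonexpansive. Indeed, $\tan\tau\le1/L$ and the parallelogram law give

$$\|\Delta T\|^2\le\frac2{L^2}\big(\|\Delta Y(p)\|^2+\|\Delta Y(q)\|^2\big)\le2\|\Delta p\|^2+2\|\Delta q\|^2=\|\Delta z\|^2.$$

Hence the residuals $\|z[k]-T(z[k])\|=2\|z[k+1]-z[k]\|$ are nonincreasing, and

$$\|z[k+1]-\bar z\|^2\le\|z[k]-\bar z\|^2-\tfrac14\|z[k]-T(z[k])\|^2.$$

Summing over $k=0,\dots,K$ yields $\|z[K]-T(z[K])\|\le2\sqrt{E^*/(K+1)}$.

Define $(x,y)$ by (16) at $z=z[K]$. Then $x$ is the first block of $z[K+1]$. The subgradient inequality gives

$$V(x,y)-E^*\le\|G\|\,\|(x,y)-(\bar x,\bar y)\|\le\frac{2\cot\tau\,\sqrt{E^*}}{\sqrt{K+1}}\Big(\sqrt{V(x,y)}+\sqrt{E^*}\Big).$$

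If the last factor is zero, the claim is immediate. Otherwise, dividing by it proves the claim. $\square$

## Appendix B: Proof of Lemma 7

(i) The case $s=1$ is immediate. If $s<1$, optimality gives

$$\vartheta\ge-\kappa s-\chi'(s)\ge\sqrt{1-s^2}.$$

The last step is an equality for $s\ge\kappa/m$. For smaller $s$, it follows from the Cauchy–Schwarz bound $\kappa s+\sqrt{1-s^2}\le m$.

(ii) Let $\phi=\arctan L$. Then $\kappa=\cot2\phi$, $\kappa/m=\cos2\phi$, and $0<\tau<\phi$. Put

$$\bar s=\cos(\phi+\tau),\qquad s_1=\cos(\phi-\tau),$$

so that $\kappa/m<\bar s<s_1<1$. Let $\ell$ be the tangent to $\chi$ at $s_1$. Since $\chi$ is strictly convex on $[\kappa/m,1]$, we have $\Gamma>0$. Using $s_1-\bar s=2\sin\phi\sin\tau$, we get

$$-\ell'-\kappa\bar s=\sin(\phi-\tau)+\frac{\cos2\phi}{\cos\phi}\sin\tau=\tan\phi\,\cos(\phi+\tau)=L\bar s.$$

The point $A=(\bar s,-\ell'-\kappa\bar s)$ therefore has polar angle $\phi$. By (5), its norm is

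$$\|A\|=\frac{\bar s}{\cos\phi}=\cos\tau-L\sin\tau=\frac2L\sin\tau.$$

Next,

$$\Gamma=\int_{\bar s}^{s_1}\big(\ell'-\chi'(s)\big)\,ds=\int_{\bar s}^{s_1}\Big[\sqrt{1-s^2}-(-\ell'-\kappa s)\Big]ds.$$

This is the area enclosed by the arc of the unit circle between the angles $\phi-\tau$ and $\phi+\tau$ and the two segments joining its endpoints to $A$. The region is a sector of area $\tau$ with two triangles removed, each of area $\frac12\|A\|\sin\tau$. Hence $\Gamma=\tau-\frac L2\|A\|^2$, and

$$\|A\|^2+\frac{2\Gamma}L=\frac{2\tau}L=\frac1{R_{\rm pot}}.\qquad\square$$
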